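# Checking the Outcome of Object Creation in the FO(C) Modelling Language

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal language C-Log has three non-deterministic constructs: **Or**, **Select** and **New**. The last one seems to choose nothing but names. We ask how hard it is to check a model of a fixed theory in which **New** is the only such construct, when the initial elements are given and all exogenous facts concern those elements. For stratified theories, we show that this task reduces to graph isomorphism. It is complete for graph isomorphism already for a theory of four expressions whose only negation is one inequality. The task is polynomial for stratified theories in which no **New** occurs inside another, and for existential rules without negation or inequality. In particular, for a fixed set of tuple-generating dependencies, the result of the oblivious or semi-oblivious chase can be recognised in polynomial time, up to renaming of nulls. Without stratification, the task can be NP-complete.

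## 1 Introduction

A modelling language for causal processes describes how a state of affairs comes about. A basic inference task for such a language is to decide whether a given state can have come about in the described way. In C-Log and its first-order extension FO(C) (Bogaerts et al. 2014b), a process can create new objects. An example is

$$\mathbf{All}\,p[\mathrm{Patient}(p)]:\mathbf{New}\,r:\mathbf{All}\,d[\mathrm{Diag}(p,d)]:\mathbf{New}\,e:\mathrm{Entry}(r,e)\ \mathbf{And}\ \mathrm{Code}(e,d).$$

This expression creates an anonymous record for each patient, with one entry per diagnosis. The final state does not say which record was created for whom. To check the state, one has to recover such an assignment.

Bogaerts et al. (2014a) proved that model checking for C-Log is NP-complete. Their hard theory guesses a truth assignment with **Or**, and then hides it by causing all the atoms it could have guessed. They count **New** as non-deterministic as well, although the example above has only one result up to the names of the new objects. This raises a question: *how much can a causal process hide if it only chooses names?*

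We study this question in the setting of their unbounded query inference: the initial elements are given, and exogenous predicates are false on created elements. We call the resulting task *outcome checking*. For a fixed theory without **Or** and **Select**, we obtain the following results, where GI denotes graph isomorphism.

| Theories | Outcome checking |
|---|---|
| stratified | reduces to GI; GI-complete for some theory |
| stratified, no **New** inside a **New** | in P |
| existential rules (no negation or inequality) | in P |
| arbitrary | in NP; NP-complete for some theory with no **New** inside a **New** |

The lower bound for GI needs an idea. It is easy to copy a graph onto new objects using a predicate that links each vertex to its copy. But C-Log never deletes a fact, so these links reveal the isomorphism. Hiding them by causing all possible links does not work either, since the copying rule then causes all possible edges. We instead pass information between new objects through the fact that they are *distinct*. The result for existential rules is the hardest of the four. Its algorithm undoes rule applications one at a time, and a cancellation argument shows that it never has to backtrack.

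That object-creating queries determine their result only up to isomorphism is classical (Abiteboul and Kanellakis 1998), as is the representation of new objects by Skolem terms (Hull and Yoshikawa 1990). Bogaerts et al. (2014c) compare **New** with such database languages. Bonifati et al. (2016) study whether two object-creating queries have isomorphic results on *all* inputs. Comparing two *arbitrary* instances with anonymous objects is known to be GI-complete; see Hogan (2017) for RDF graphs. In our task, one of the two instances must be generated by a fixed theory, with every predicate visible. To our knowledge, this task has not been studied for C-Log or for the chase.

Section 2 recalls the language and defines the task. Section 3 gives the reduction to GI. Section 4 presents a theory that makes an anonymous copy of a matrix. Section 5 contains the remaining complexity results, and Section 6 concludes.

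## 2 Preliminaries

Vocabularies are finite and contain only predicate symbols; equality is built in. The domain of a structure $K$ is $D^K$. A *fact* of $K$ is a domain atom $P(\bar d)$ that is true in $K$. The restricted quantifications $\forall\bar x[\psi]:\varphi$ and $\exists\bar x[\psi]:\varphi$ stand for $\forall\bar x:\neg\psi\lor\varphi$ and $\exists\bar x:\psi\land\varphi$. Reductions are polynomial-time many-one reductions. Sections 2.1 and 2.2 specialise the definitions of Bogaerts et al. (2014a).

### 2.1 Syntax of Choice-Free C-Log

**Definition 2.1.** *Choice-free causal effect expressions* are given by the grammar

$$C::=P(\bar x)\ \mid\ C\leftarrow\varphi\ \mid\ C\ \mathbf{And}\ C\ \mid\ \mathbf{All}\,\bar x[\varphi]:C\ \mid\ \mathbf{New}\,y:C,$$

where $\varphi$ is a first-order formula, called a *condition*. A *choice-free theory* is such an expression without free variables.

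The scope of a quantifier extends as far to the right as possible. A list of expressions stands for their **And**-conjunction. A predicate is *endogenous* if it occurs in an atom-expression $P(\bar x)$, and *exogenous* otherwise. A condition is *above* an occurrence of an expression if it belongs to an ancestor of that occurrence in the parse tree. From now on, $\Delta$ is a choice-free theory.

### 2.2 Semantics of Choice-Free C-Log

An *instance* $(C,\bar d)$ is an occurrence $C$ in $\Delta$ together with values $\bar d$ for the variables quantified above it.

**Definition 2.2.** A *selection* in a set $D$ is an injective partial function $\zeta$ from instances of **New**-expressions over $D$ to $D$. Its *initial elements* are the elements of $D$ outside its image.

The *relevant* instances, for a structure $K$ and a selection $\zeta$, are defined from the root downwards.

- The root is relevant, and so are both parts of a relevant **And**-instance.
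- If $(C\leftarrow\varphi,\bar d)$ is relevant and $K\models\varphi(\bar d)$, then $(C,\bar d)$ is relevant.
- If $(\mathbf{All}\,\bar x[\varphi]:C,\bar d)$ is relevant and $K\models\varphi(\bar d,\bar e)$, then $(C,\bar d\bar e)$ is relevant.
- If $(\mathbf{New}\,y:C,\bar d)$ is relevant and $\zeta$ maps it to $e$, then $(C,\bar de)$ is relevant.

A relevant atom-instance *causes* the corresponding fact. A relevant **New**-instance causes the existence of its $\zeta$-value, if it has one. We say that $\Delta$ *succeeds* with $\zeta$ in $K$ if every relevant **New**-instance has a value.

The same evaluation can be carried out with Kleene's truth tables in a partial structure, where facts and the existence of elements may be unknown. This gives the *partial immediate causality operator* $A_\zeta$. It keeps the initial elements, and assigns to each other element and each endogenous atom the truth value with which it is caused.

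**Definition 2.3.** A structure $I$ is a *model of $\Delta$ with* a selection $\zeta$ in $D^I$ if $(I,I)$ is the well-founded fixpoint of $A_\zeta$ and $\Delta$ succeeds with $\zeta$ in $I$.

In particular, the endogenous facts and non-initial elements of a model are exactly those caused in it.

### 2.3 The Inference Task

**Definition 2.4.** The *outcome checking* inference for $\Delta$ takes as input a finite structure $I$ and a set $A\subseteq D^I$ that contains all arguments of exogenous facts of $I$. It returns true if $I$ is a model of $\Delta$ with a selection whose set of initial elements is $A$. In that case we call $I$ an *outcome*.

The theory is fixed, so all results concern data complexity. The first-order sentences of an FO(C) theory can be checked separately in polynomial time, and we omit them. We write $I_0$ for the structure with domain $A$ whose facts are the exogenous facts of $I$. An *$A$-isomorphism* is an isomorphism that fixes $A$ pointwise.

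## 3 A Reduction to Graph Isomorphism

### 3.1 Stratified Theories

The domain of a C-Log model is itself caused, so a quantifier can conceal a recursion through negation. We exclude this by a safety requirement.

**Definition 3.1.** A *guard* for $\bar x$ is a formula $\exists\bar z:\alpha$, where $\bar z$ may be empty and $\alpha$ is a conjunction of atoms, none of them an equality, in which all variables of $\bar x$ and $\bar z$ occur. A theory is *safe* if, outside guards, every quantification with **All**, $\forall$ or $\exists$ over a tuple $\bar x$ is restricted by a formula that has a guard for $\bar x$ as a conjunct.

In a safe theory, the truth of a condition depends only on the facts, and not on the domain.

**Definition 3.2.** A theory is *stratified* if it is safe and its predicates can be assigned *levels* in $\mathbb N$, with level $0$ exactly for the exogenous predicates, as follows. If $Q$ occurs in a condition above an atom-expression $P(\bar x)$, then the level of $Q$ is at most that of $P$. It is strictly smaller if the occurrence is negative.

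Equalities and inequalities are not restricted. The level of a fact or atom-expression is that of its predicate. The level of a **New**-expression is the least level of an atom-expression inside it.

**Theorem 3.3.** *For every stratified choice-free theory, outcome checking reduces to GI.*

We prove this in Section 3.2. In Section 3.3 we derive a criterion for outcomes that our algorithms will use. Throughout this section, $\Delta$ is stratified.

**Lemma 3.4.** *Let $h:D^K\to D^{K'}$ be injective and map facts to facts. Suppose that every fact of $K'$ of level below $i$ is the image of a fact of $K$. Then $K\models\varphi(\bar d)$ implies $K'\models\varphi(h(\bar d))$, for every condition $\varphi$ above an expression of level $i$.*

*Proof.* Push negations inwards and use induction on the formula. Atoms and equalities are preserved. Inequalities are preserved by injectivity. Negated atoms have level below $i$, so they are preserved by the assumption and injectivity. The cases $\land$, $\lor$ and $\exists$ are immediate.

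A universal subformula has the form $\forall\bar x:\neg\gamma\lor\chi$, where $\gamma$ is a guard for $\bar x$ with predicates of level below $i$. Values for $\bar x$ that are not all in the image of $h$ falsify $\gamma$ in $K'$. The other values are covered by the induction hypothesis. ∎

### 3.2 From Outcomes to the Free Run

**Definition 3.5.** Let $\zeta$ be an injective partial function on **New**-instances whose image avoids $A$. A *$\zeta$-run* starts from $I_0$ and has one phase for each level $i=1,2,\dots$ of $\Delta$. A step of phase $i$ takes a currently relevant atom- or **New**-instance $(C,\bar d)$ of level $i$, with $\bar d$ in the current domain, and adds the fact or element that it causes. The phase ends when no step adds anything.

By Lemma 3.4, applied to inclusions, the conditions above an expression of level $i$ can only change from false to true during phase $i$. After that phase they do not change. Hence each phase computes a least fixpoint, whatever the order of its steps. An instance of level $i$ is relevant in the result if and only if it is relevant at some point of phase $i$.

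**Lemma 3.6.** *Let $\zeta$ be a selection in $D^I$ with initial elements $A$. The well-founded fixpoint of $A_\zeta$ is $(K,K)$, where $K$ is the result of a $\zeta$-run.*

*Proof.* Form a ground program over $D^I$. It has one rule for each atom- or **New**-instance whose **New**-bound values agree with $\zeta$, and which has a $\zeta$-value if it is a **New**-instance. The head is the fact or the existence statement that the instance causes. The body is the conjunction of the conditions above it, with quantifiers expanded. Bodies can be put in disjunctive normal form without changing their three-valued value.

In a partial structure, an atom is never more true than the existence of its arguments. By safety, the domain tests that $A_\zeta$ makes at quantifiers are therefore redundant. The exogenous facts lie within $A$, so they do not vary with the domain. Thus $A_\zeta$ is the three-valued consequence operator of the ground program.

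This program is stratified by the levels. The well-founded model of a stratified program is two-valued and is obtained by taking least fixpoints level by level (Van Gelder, Ross, and Schlipf 1991). A $\zeta$-run performs this computation. ∎

In the *free run*, each **New**-instance $(N,\bar d)$ receives as its value a formal term $N(\bar d)\notin A$. If the free run terminates, we call its result $F$.

**Lemma 3.7.** *$I$ is an outcome if and only if the free run terminates and $F$ is $A$-isomorphic to $I$.*

*Proof.* Suppose that $I$ is an outcome with selection $\zeta$. By Lemma 3.6, every $\zeta$-run results in $I$. Follow the free run and define

$$h(a)=a\quad(a\in A),\qquad h(N(\bar d))=\zeta(N,h(\bar d)).\tag{1}$$

We claim that $h$ maps the free run isomorphically, step by step, to a $\zeta$-run. The value required in (1) exists: the instance $(N,h(\bar d))$ is relevant during its phase of that $\zeta$-run, hence in $I$, and $\Delta$ succeeds. The map $h$ is injective by induction on terms, since $\zeta$ is injective and avoids $A$. So a step is available in one run exactly when the corresponding step is available in the other. The runs end together, and $h$ is an $A$-isomorphism from $F$ to $I$.

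For the converse we may assume that $I=F$. Put $\zeta(N,\bar d)=N(\bar d)$ whenever this term is in $D^F$. The initial elements of $\zeta$ are $A$, and the free run is a $\zeta$-run. Every **New**-instance that is relevant in $F$ has added its term, so $\Delta$ succeeds. By Lemma 3.6, $F$ is an outcome. ∎

*Proof of Theorem 3.3.* Perform the free run, representing terms by pointers, and reject as soon as it has more than $|D^I|$ elements. Each step adds an element or a fact, so this takes polynomial time. If the run terminates, add the same linear order on $A$ to $F$ and to $I$. By Lemma 3.7, $I$ is an outcome if and only if the two expansions are isomorphic. Isomorphism of finite relational structures over a fixed vocabulary reduces to GI (Miller 1979). ∎

### 3.3 From Sound Selections to Outcomes

Definition 2.3 requires every fact to have a well-founded cause. The next lemma replaces this requirement by a count.

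**Definition 3.8.** The input $I$ is *balanced* if the free run terminates, $F$ and $I$ have equally many elements, and they have equally many facts for each predicate. A selection $\zeta$ in $D^I$ is *sound* if its image avoids $A$, $\Delta$ succeeds with $\zeta$ in $I$, and every fact caused in $I$ is a fact of $I$.

As in the previous proof, one can decide in polynomial time whether $I$ is balanced.

**Lemma 3.9.** *$I$ is an outcome if and only if it is balanced and has a sound selection. In that case, $I$ is the result of a $\zeta$-run for every sound selection $\zeta$.*

*Proof.* An outcome is balanced by Lemma 3.7, and its selection is sound.

Conversely, let $I$ be balanced and $\zeta$ sound. Define $h$ by (1) along the free run. We show that the following holds for every structure $K$ reached in phase $i$: the map $h$ is defined and injective on $D^K$, it maps facts of $K$ to facts of $I$, and every fact of $I$ of level below $i$ is such an image.

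This holds at the start of phase 1. Suppose that a step uses the instance $(C,\bar d)$. By Lemma 3.4 and (1), the instance $(C,h(\bar d))$ is relevant in $I$. If $C$ is an atom-expression, the image of the new fact is in $I$ by soundness. If $C$ is a **New**-expression, the value required in (1) exists because $\Delta$ succeeds. Injectivity follows as in Lemma 3.7.

At the end of phase $i$, $h$ maps the facts of $F$ of level $i$ injectively to those of $I$. As $I$ is balanced, it reaches all of them, which gives the claim for the next phase.

At the end of the run, $h$ is a bijection on elements and on facts. It is thus an $A$-isomorphism from $F$ to $I$, and it maps the free run to a $\zeta$-run. ∎

## 4 Example: An Anonymous Copy

**Example 4.1.** Let $M:X\times Y\to\{0,1\}$ be a matrix, where $X$ and $Y$ are non-empty. Let $A$ be the disjoint union of $X$, $Y$ and $\{0,1\}$. We encode $M$ by the exogenous facts $\mathrm{Row}(x)$, $\mathrm{Col}(y)$ and $\mathrm{Mat}(x,y,M(x,y))$ for $x\in X$ and $y\in Y$, together with $\mathrm{Opp}(0,1)$ and $\mathrm{Opp}(1,0)$. The theory $\Delta_{\mathrm{copy}}$ consists of four expressions:

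$$
\begin{aligned}
&\mathbf{All}\,y[\mathrm{Col}(y)]:\mathbf{New}\,c:\mathrm{Copy}(c)\ \mathbf{And}\\
&\qquad \mathbf{All}\,x,b[\mathrm{Mat}(x,y,b)]:\mathbf{New}\,p:\mathrm{At}(p,x,c)\ \mathbf{And}\ \mathrm{Val}(p,b)\\[4pt]
&\mathbf{All}\,x[\mathrm{Row}(x)]:\mathbf{New}\,r:\\
&\qquad\mathbf{All}\,c[\mathrm{Copy}(c)]:\mathbf{New}\,q:\mathrm{At}(q,x,c)\ \mathbf{And}\ \mathrm{Has}(r,q)\\[4pt]
&\mathbf{All}\,p,q,x,c,b,b'[\mathrm{At}(p,x,c)\land\mathrm{At}(q,x,c)\land{}\\
&\qquad\mathrm{Val}(p,b)\land\mathrm{Opp}(b,b')\land p\neq q]:\mathrm{Val}(q,b')\\[4pt]
&\mathbf{All}\,r,q,q',x,x',c,b[\mathrm{Has}(r,q)\land\mathrm{At}(q,x,c)\land\mathrm{At}(q',x',c)\land{}\\
&\qquad\mathrm{Val}(q,b)\land\mathrm{Val}(q',b)]:\mathrm{Has}(r,q')
\end{aligned}
$$

This theory is stratified, with all endogenous predicates at level 1. We compute its free run.

The first expression creates an object $c_y$ for each column. At each place $(x,c_y)$ it puts a token with value $M(x,y)$. The second expression creates an object $r_x$ for each row. At each place $(x,c_y)$ it puts a second token, which belongs to $r_x$ and has no value yet. Every place now holds exactly two tokens.

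The third expression gives the second token the value $1-M(x,y)$. Applied in the other direction, it only confirms the value of the first token. So we can write $[x,y,b]$ for the unique token with value $b$ at place $(x,c_y)$. At this point $r_x$ has the tokens $[x,y,1-M(x,y)]$. It has received row $x$ of the matrix, although no fact links $c_y$ to $y$.

These tokens still show that $r_x$ was created for $x$. The fourth expression hides this by saturation, as in the NP-hardness proof of Bogaerts et al. (2014a). It gives $r_x$ the tokens with the same column and value in every row.

The created elements are thus the $c_y$, the $r_x$ and the $[x,y,b]$. The endogenous facts are, for all $x,x'\in X$, $y\in Y$ and $b\in\{0,1\}$,

$$
\begin{gathered}
\mathrm{Copy}(c_y),\qquad\mathrm{At}([x,y,b],x,c_y),\qquad\mathrm{Val}([x,y,b],b),\\
\mathrm{Has}(r_x,[x',y,1-M(x,y)]).
\end{gathered}
$$

Let $E(M)$ be the structure formed by $A$, these elements and these endogenous facts.

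**Lemma 4.2.** *Let $M$ and $M'$ be matrices on $X\times Y$. Then $E(M)$ and $E(M')$ are $A$-isomorphic if and only if there are permutations $\sigma$ of $X$ and $\tau$ of $Y$ with $M'(\sigma x,\tau y)=M(x,y)$ for all $x,y$.*

*Proof.* Consider a bijection that fixes $A$. It preserves Copy, At and Val exactly when, for some permutations $\sigma$ and $\tau$, it has the form

$$c_y\mapsto c_{\tau y},\qquad[x,y,b]\mapsto[x,\tau y,b],\qquad r_x\mapsto r_{\sigma x}.$$

Indeed, Copy determines $\tau$. Then At and Val determine the images of the tokens, and only the $r_x$ remain. Such a bijection maps the Has-facts of $E(M)$ onto those of $E(M')$ if and only if $M'(\sigma x,\tau y)=M(x,y)$ for all $x,y$. ∎

## 5 Complexity Results

### 5.1 Nested Creation

**Theorem 5.1.** *Outcome checking for the stratified choice-free theory $\Delta_{\mathrm{copy}}$ is GI-complete.*

*Proof.* The upper bound is Theorem 3.3. For hardness, take two graphs. We may assume that they have equally many vertices and the same positive number of edges. Let $M$ and $M'$ be their vertex–edge incidence matrices, indexed by the same sets. The graphs are isomorphic if and only if $M'$ arises from $M$ by permuting rows and columns.

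Let $I$ consist of $E(M')$ and the exogenous facts that encode $M$. The result of the free run consists of $E(M)$ and those same exogenous facts. By Lemmas 3.7 and 4.2, $I$ is an outcome if and only if the graphs are isomorphic. ∎

Thus outcome checking is in P for all stratified choice-free theories if and only if GI is in P. By Theorem 3.3, it is always solvable in quasipolynomial time for these theories (Babai 2016). It is not NP-complete for any of them unless the polynomial hierarchy collapses (Boppana, Håstad, and Zachos 1987).

### 5.2 Unnested Creation

**Theorem 5.2.** *If $\Delta$ is a stratified choice-free theory in which no **New**-expression occurs inside another, then outcome checking is in P.*

*Proof.* The set $T$ of **New**-instances that are relevant in $I$ does not depend on the selection. Form a bipartite graph between $T$ and $D^I\setminus A$. Join $(\mathbf{New}\,y:C,\bar d)$ to $e$ if all facts that $(C,\bar de)$ and the instances below it would cause in $I$ are facts of $I$. This can be tested in polynomial time, since $C$ contains no **New**.

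A sound selection exists if and only if this graph has a matching that covers $T$, and all facts caused outside **New**-expressions are facts of $I$. The result follows from Lemma 3.9. ∎

This covers the stratified choice-free theories in the Nesting Normal Form of Bogaerts et al. (2014a). Their transformation to that form therefore turns the GI-complete task for $\Delta_{\mathrm{copy}}$ into a polynomial one. The reason is that its auxiliary predicates are part of the structure to be checked, and they record which object was created for which row or column.

Stratification cannot be dropped from Theorem 5.2 unless P = NP.

**Example 5.3.** Encode a CNF formula by exogenous facts $\mathrm{Var}(v)$, $\mathrm{Pos}(c,v)$ and $\mathrm{Neg}(c,v)$ on the set $A$ of its variables and clauses. By adding unused variables, we may assume that there are $2n$ variables, and that the formula, if satisfiable, has a solution with exactly $n$ true variables. Consider the safe theory

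$$
\begin{aligned}
&\mathbf{All}\,v[\mathrm{Var}(v)]:\mathbf{New}\,s:\mathrm{Slot}(s)\\
&\qquad\mathbf{And}\ (\mathbf{All}\,c[\mathrm{Pos}(c,v)\land\mathrm{Tr}(s)]:\mathrm{Sat}(c))\\
&\qquad\mathbf{And}\ (\mathbf{All}\,c[\mathrm{Neg}(c,v)\land\mathrm{Fa}(s)]:\mathrm{Sat}(c))\\
&\mathbf{All}\,s[\mathrm{Slot}(s)\land\neg\mathrm{Fa}(s)]:\mathbf{New}\,z:\mathrm{Tr}(s)\\
&\mathbf{All}\,s[\mathrm{Slot}(s)\land\neg\mathrm{Tr}(s)]:\mathbf{New}\,z:\mathrm{Fa}(s)
\end{aligned}
$$

Let $I$ extend $I_0$ with $\mathrm{Sat}(c)$ for every clause $c$, and with $4n$ elements. Of these, $n$ satisfy Slot and Tr, $n$ satisfy Slot and Fa, and $2n$ occur in no fact.

Suppose that $I$ is an outcome. Make a variable true if the slot created for it satisfies Tr. Every fact $\mathrm{Sat}(c)$ is caused, and no slot satisfies both Tr and Fa. So this assignment is a solution.

Conversely, take a solution with $n$ true variables. Let $\zeta$ match the true variables with the Tr-slots and the false ones with the Fa-slots. Define $\zeta$ for the second **New** only on the Tr-slots, and for the third only on the Fa-slots, using the remaining $2n$ elements. An instance without a value causes nothing. So the well-founded induction first makes all slots exist and satisfy Slot, and makes the Tr- and Fa-atoms outside $I$ false. It then derives the other elements and facts of $I$, and nothing else. Every relevant **New**-instance has a value, so $I$ is an outcome.

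**Theorem 5.4.** *Outcome checking is in NP for every choice-free theory. It is NP-complete for a safe choice-free theory in which no **New**-expression occurs inside another.*

*Proof.* A guessed selection can be verified in polynomial time (Bogaerts et al. 2014a). Example 5.3 gives hardness. ∎

Encoding a choice by a loop through negation is familiar from the stable semantics (Saccà and Zaniolo 1990). Here it works under the well-founded semantics, because a partial selection can break the loop.

### 5.3 Existential Rules

We now let one rule application create several objects, so that bipartite matching no longer applies.

**Definition 5.5.** An *existential rule* is a safe expression

$$\mathbf{All}\,\bar x[\varphi]:\mathbf{New}\,y_1:\cdots\mathbf{New}\,y_m:H(\bar x,\bar y)\qquad(m\ge0),$$

where $H$ is an **And**-conjunction of atom-expressions, and $\varphi$ is built from atoms with $\land$, $\lor$ and $\exists$ only.

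**Theorem 5.6.** *If $\Delta$ is a finite set of existential rules, then outcome checking is in P.*

The rules may be recursive, and the free run need not terminate.

**Corollary 5.7.** *Fix a finite set of constant-free tuple-generating dependencies. Given a database and a finite instance, one can decide in polynomial time whether the instance is the result of the oblivious chase, up to renaming of nulls. The same holds for the semi-oblivious chase.*

*Proof.* Store the database in exogenous predicates, and add rules that copy it to the predicates of the dependencies. If $\bar x$ lists all body variables of a dependency, the free run is the oblivious chase (Calì, Gottlob, and Kifer 2013). If $\bar x$ lists only those shared with the head, it is the semi-oblivious chase (Marnette 2009). Apply Lemma 3.7 and Theorem 5.6. ∎

We prove Theorem 5.6 in three parts. First we show that outcomes have many endomorphisms. Then we use these to find an order in which to undo the rule applications. Finally we show how to undo one application.

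From now on $\Delta$ is a finite set of existential rules, and $m_\Delta$ is the largest $m$ among them. Such a theory is stratified, with all endogenous predicates at level 1. We write $D$ for $D^I$. Endomorphisms of $I$ are required to fix $A$ pointwise.

**Definition 5.8.** A *trigger* $t$ of $I$ is a rule together with a tuple $\bar d$ such that $I\models\varphi(\bar d)$. The entries of $\bar d$ are its *parameters*. A *witness* for $t$ is a tuple $\bar b\in D^m$ such that all atoms of $H(\bar d,\bar b)$ are facts of $I$. We write $W(t)$ for the set of witnesses.

A *presentation* of $I$ assigns to every trigger $t$ a witness $B_t$, called its *block*. Together, the blocks must list every element of $D\setminus A$ exactly once, and no element of $A$. The atoms of $H(\bar d,B_t)$ form the *head* of $t$.

The terms of $F$ give a presentation of $F$, and every presentation defines a sound selection. By Lemmas 3.7 and 3.9, $I$ is thus an outcome if and only if it is balanced and has a presentation.

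Lemma 3.9 also shows that every presentation of a balanced $I$ has a *firing order*. This is a list of all triggers in which each one is already a trigger of the structure formed by $I_0$ and the earlier blocks and heads. Moreover, $I$ is the union of $I_0$ and all blocks and heads.

The next lemma is a version of the usual universality argument for the chase (Fagin et al. 2005).

**Lemma 5.9.** *Fix a presentation of a balanced $I$. Let $U$ be a set of triggers whose parameters all lie in $S=A\cup\bigcup_{t\in U}B_t$. Suppose that $h:S\to D$ fixes $A$ and maps the head of every $t\in U$ to facts of $I$. Then $h$ extends to an endomorphism of $I$.*

*Proof.* Follow a firing order, maintaining that $h$ maps the structure built so far homomorphically to $I$. Let $t$ be the next trigger. Its condition is preserved by homomorphisms, so applying $h$ to its parameters gives a trigger $h(t)$ of $I$. If $t\in U$, its head is mapped to facts by assumption. Otherwise, the entries of $B_t$ are distinct and $h$ is not yet defined on them, and we put $h(B_t)=B_{h(t)}$. ∎

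Given a presentation of a balanced $I$, draw an arrow from each parameter of a trigger to each element of its block. The firing order shows that this graph is acyclic. The *rank* of an element is the length of a longest path that starts at it.

Ranks can be found without knowing a presentation. Put $Z_0=D$. Let $Z_{j+1}$ consist of the parameters of all triggers $t$ for which there is a position $i$ such that *every* witness of $t$ has its $i$-th entry in $Z_j$.

**Lemma 5.10.** *For every presentation of a balanced $I$, the set of elements of rank at least $j$ is $Z_j$.*

*Proof.* Call this set $R_j$. We first show, by induction on $j$, that every endomorphism $g$ maps $R_j$ into $R_j$. The case $j=0$ is trivial.

Let $u\in R_{j+1}$. Then $u$ is a parameter of a trigger $t$ with $B_t[i]\in R_j$ for some position $i$. Apply Lemma 5.9 to the triggers up to and including $t$ in a firing order, using $g$ on the earlier blocks and mapping $B_t$ to $B_{g(t)}$. This gives an endomorphism that maps $B_t[i]$ to $B_{g(t)}[i]$. By induction, $B_{g(t)}[i]\in R_j$. Since $g(u)$ is a parameter of $g(t)$, we get $g(u)\in R_{j+1}$.

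Now apply Lemma 5.9 in the same way with the identity on the earlier blocks. It shows that every witness of $t$ is the image of $B_t$ under an endomorphism. Hence $B_t[i]\in R_j$ if and only if every witness of $t$ has its $i$-th entry in $R_j$. The equality $R_j=Z_j$ follows by induction. ∎

Let $t_1,\dots,t_n$ be the triggers with $m>0$, sorted so that the least rank of a parameter is non-increasing. Triggers without parameters come first. We compute the rank of $u$ as the largest $j\le|D|$ with $u\in Z_j$, so this order can be computed from $I$ in polynomial time.

Let $\Pi_k$ consist of $A$ and the parameters of $t_1,\dots,t_k$. The elements of a block have smaller rank than all parameters of its trigger. So the blocks of $t_k,\dots,t_n$ avoid $\Pi_k$, and every presentation of a balanced $I$ satisfies

$$\Pi_k\subseteq A\cup B_{t_1}\cup\dots\cup B_{t_{k-1}}.\tag{2}$$

We will choose blocks for $t_n,\dots,t_1$ in this order. An arbitrary unused witness will not do. For example, if one rule creates an edge and another creates a path of length two, then an edge of the path is a witness for the first rule, but it is not that rule's block in any presentation. The following test excludes such choices.

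**Definition 5.11.** Let $\Pi_k\subseteq S\subseteq D$. Let $\mathcal H$ be the set of maps $S\to D$ that fix $\Pi_k$ pointwise and send every fact with arguments in $S$ to a fact. A map is *small* if it moves at most $m_\Delta$ elements.

Let $\bar b$ be a witness for $t_k$ that consists of distinct elements of $S\setminus\Pi_k$. The *splice* of two maps $g,h:S\to D$ agrees with $g$ on $\bar b$ and with $h$ elsewhere. We call $\bar b$ *removable from $S$ for $t_k$* if:

- (a) for every tuple $\bar c$ of the same length, the map that sends $\bar b$ to $\bar c$ and fixes the rest of $S$ is in $\mathcal H$ if and only if $\bar c\in W(t_k)$;
- (b) the splice of any two small maps in $\mathcal H$ is in $\mathcal H$.

There are polynomially many tuples and small maps, and membership in $\mathcal H$ can be tested directly. So a removable tuple can be found in polynomial time if one exists.

The next lemma uses cancellation by counting homomorphisms, an idea due to Lovász (1967).

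**Lemma 5.12.** *Fix a presentation of a balanced $I$. Write $B_l$ for $B_{t_l}$, and let $S=A\cup B_1\cup\dots\cup B_k$. Then $B_k$ is removable from $S$ for $t_k$. Moreover, every tuple $\bar b$ that is removable from $S$ for $t_k$ is the block of $t_k$ in some presentation that retains $B_{k+1},\dots,B_n$ as the blocks of $t_{k+1},\dots,t_n$.*

*Proof.* For $l\le k$, let $V_l$ be the set of witnesses of $t_l$ that agree with $B_l$ at the positions where $B_l$ has an element of $\Pi_k$. Then $B_l\in V_l$, and $V_k=W(t_k)$ by (2). For a map $h:S\to D$ that fixes $A$, we claim that

$$h\in\mathcal H\iff h(B_l)\in V_l\text{ for all }l\le k.\tag{3}$$

From left to right, $h$ fixes $\Pi_k$, including the parameters of $t_l$, and maps the head of $t_l$ to facts. From right to left, $h$ fixes $\Pi_k$ by (2) and the definition of the $V_l$. It therefore maps the heads of $t_1,\dots,t_k$ to facts. By Lemma 5.9 it extends to an endomorphism, so it is in $\mathcal H$.

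By (3), the blocks can be mapped independently of each other. Hence $B_k$ satisfies (a) and (b).

Now let $\bar b$ be removable. We first show that (b) holds for *all* $g,h\in\mathcal H$. Fix $l\le k$. Let $g_l$ and $h_l$ agree with $g$ and $h$ on $B_l$, and be the identity elsewhere. By (3), they are small maps in $\mathcal H$, so their splice is in $\mathcal H$. On $B_l$, that splice agrees with the splice of $g$ and $h$. The latter therefore maps $B_l$ into $V_l$. As $l$ was arbitrary, it is in $\mathcal H$.

Let $R=S\setminus(A\cup\bar b)$, listed in any fixed order, and let $G=\{h(R)\mid h\in\mathcal H\}$ be the corresponding set of tuples. Closure under splicing means that the values of a map in $\mathcal H$ on $\bar b$ and on $R$ can be chosen independently. By splicing with the identity and using (a), the possible values on $\bar b$ are exactly $W(t_k)$. Up to the order of coordinates, we thus have two product decompositions of $\mathcal H$:

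$$V_1\times\dots\times V_{k-1}\times W(t_k)\qquad\text{and}\qquad G\times W(t_k).$$

Take commuting indeterminates $w_v$ for $v\in D$. For a set $V$ of tuples, put

$$p(V)=\sum_{\bar c\in V}\ \prod_i w_{c_i}.$$

This polynomial ignores the order of coordinates and is multiplicative on Cartesian products. Hence

$$p(V_1)\cdots p(V_{k-1})\,p(W(t_k))=p(G)\,p(W(t_k)).$$

The set $W(t_k)$ is non-empty, and the polynomials over $\mathbb Z$ form an integral domain. So we can cancel:

$$p(V_1)\cdots p(V_{k-1})=p(G).$$

The identity map contributes the monomial $\prod_{v\in R}w_v$ to the right-hand side. This monomial must therefore occur on the left. That is, there are witnesses $B'_l\in V_l$, for $l<k$, that together list exactly the elements of $R$, each once. With $\bar b$, the blocks $B_{k+1},\dots,B_n$, and the empty blocks of the triggers with $m=0$, they form the required presentation. ∎

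*Proof of Theorem 5.6.* Use the following algorithm.

1. Reject if $I$ is not balanced. Otherwise, compute $t_1,\dots,t_n$ and put $S=D$.
2. For $k=n,\dots,1$, choose any tuple that is removable from $S$ for $t_k$, make it the block of $t_k$, and delete its elements from $S$. Reject if there is no such tuple.
3. Accept if the chosen blocks, with empty blocks for the other triggers, form a presentation. Otherwise, reject.

The algorithm runs in polynomial time. If it accepts, $I$ is balanced and has a presentation, so $I$ is an outcome.

Conversely, let $I$ be an outcome. We show by induction that the blocks chosen so far extend to a presentation. This holds at the start. If it holds before round $k$, then $S=A\cup B_{t_1}\cup\dots\cup B_{t_k}$ for that presentation. By Lemma 5.12, a removable tuple exists, and every choice of one preserves the property. So the algorithm accepts. ∎

## 6 Conclusion

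We studied how hard it is to check the result of a causal process whose only non-deterministic construct is object creation, given the initial elements and with exogenous facts confined to them. For stratified theories, the worst case is exactly graph isomorphism. One inequality and one level of nested creation suffice to reach it. The task is polynomial for stratified theories without nested creation, and for existential rules without negation or inequality. With recursion through negation, **New** can simulate a choice, and the task can be NP-complete.

Two intermediate fragments remain open: safe theories with arbitrary nesting whose conditions use only atoms, $\land$, $\lor$ and $\exists$, and existential rules with inequalities that create several objects at once. Theorem 3.3 bounds both by GI, but we do not know whether either is polynomial.

## References

Abiteboul, S., and Kanellakis, P. C. 1998. Object identity as a query language primitive. *J. ACM* 45(5):798–842.

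Babai, L. 2016. Graph isomorphism in quasipolynomial time. In *STOC*, 684–697.

Bogaerts, B.; Vennekens, J.; Denecker, M.; and Van den Bussche, J. 2014a. Inference in the FO(C) modelling language. arXiv:1404.6368.

Bogaerts, B.; Vennekens, J.; Denecker, M.; and Van den Bussche, J. 2014b. FO(C): A knowledge representation language of causality. arXiv:1405.1833.

Bogaerts, B.; Vennekens, J.; Denecker, M.; and Van den Bussche, J. 2014c. FO(C) and related modelling paradigms. arXiv:1404.6394.

Bonifati, A.; Nutt, W.; Torlone, R.; and Van den Bussche, J. 2016. Mapping-equivalence and oid-equivalence of single-function object-creating conjunctive queries. *VLDB J.* 25(3):381–397.

Boppana, R. B.; Håstad, J.; and Zachos, S. 1987. Does co-NP have short interactive proofs? *Inf. Process. Lett.* 25(2):127–132.

Calì, A.; Gottlob, G.; and Kifer, M. 2013. Taming the infinite chase: Query answering under expressive relational constraints. *J. Artif. Intell. Res.* 48:115–174.

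Fagin, R.; Kolaitis, P. G.; Miller, R. J.; and Popa, L. 2005. Data exchange: Semantics and query answering. *Theor. Comput. Sci.* 336:89–124.

Hogan, A. 2017. Canonical forms for isomorphic and equivalent RDF graphs: Algorithms for leaning and labelling blank nodes. *ACM Trans. Web* 11(4).

Hull, R., and Yoshikawa, M. 1990. ILOG: Declarative creation and manipulation of object identifiers. In *VLDB*, 455–468.

Lovász, L. 1967. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18:321–328.

Marnette, B. 2009. Generalized schema-mappings: From termination to tractability. In *PODS*, 13–22.

Miller, G. L. 1979. Graph isomorphism, general remarks. *J. Comput. Syst. Sci.* 18(2):128–142.

Saccà, D., and Zaniolo, C. 1990. Stable models and non-determinism in logic programs with negation. In *PODS*, 205–217.

Van Gelder, A.; Ross, K. A.; and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. *J. ACM* 38(3):620–650.
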